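# Stabilized Sequential Quadratic Programming for Self-Concordant Lagrangians: A Doubly Logarithmic Iteration Bound without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** Stabilized sequential quadratic programming is fast near a noncritical Lagrange multiplier, but it may take arbitrarily many short steps to get there. Weakening the stabilization favours attraction to critical multipliers instead. For equality-constrained problems, we propose a stabilization that controls both effects. We assume that the Lagrangian is strictly convex and self-concordant in the primal variables for all dual variables in an open convex set, and that a compatible self-concordant function on this set is available. If the set contains a Lagrange multiplier, the method converges with unit steps, at a quadratic rate, to the solution and a noncritical multiplier. It can be started from any approximate minimizer of the Lagrangian for a dual point in the set. The relative error exceeds $\varepsilon$ on at most $O(P+m\ln(m+1)+(m+1)\ln\ln(1/\varepsilon))$ iterations, where $P$ measures the initial error and $m$ is the rank of the constraints' Jacobian at the solution. No constraint qualification is needed, and the nonzero singular values of the Jacobian do not enter the bound. The result applies globally to nonconvex quadratic problems having a multiplier with positive definite Hessian of the Lagrangian. After adding a quadratic penalty term, it applies locally to every $C^3$ problem satisfying the second-order sufficient condition.

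**Keywords** Stabilized sequential quadratic programming · Degenerate constraints · Critical Lagrange multiplier · Self-concordant function · Iteration complexity · Quadratic convergence

**Mathematics Subject Classification** 65K05 · 90C30 · 90C55 · 90C60

## 1 Introduction

Stabilized sequential quadratic programming (sSQP) was proposed in [1], and developed in [2–4], to recover fast convergence when Lagrange multipliers are not unique. For equality constraints, it converges superlinearly near any stationary point paired with a noncritical multiplier [4]. Recent local results can be found in [5, 6]. The classical analysis rests on an error bound whose constant deteriorates as a nonzero singular value of the constraints' Jacobian approaches zero. It does not say how long it takes for fast convergence to begin.

Globally convergent versions of sSQP include [7–10]. Izmailov, Solodov and Uskov [10] used linesearch for a smooth primal-dual exact penalty function, and their experiments exposed a dilemma. When the Jacobian at the solution is nonzero, sSQP often makes long runs of short steps, although the unit stepsize is accepted. Capping the stabilization parameter shortens these runs, but promotes attraction to critical multipliers [11]. The authors expected other globalizations to suffer in the same way. They suggested that the remedy lies in modified directions, or in a new way of managing the stabilization parameter. The subspace-stabilized method of [12] addresses this by stabilizing only along an estimate of the degeneracy subspace, and its convergence theory is local.

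In this article, we resolve the dilemma for problems satisfying the convexity and self-concordance conditions of Assumption A below. The dual step is stabilized in the Hessian metric of a self-concordant function. The linearization error of one step is carried into the next. The stabilization parameter is the geometric mean of an error estimate and a reference level, which is occasionally reset.

The main result is Theorem 5.1. If the domain of the stabilizing function contains a multiplier, the relative error exceeds $\varepsilon$ on at most

$$O\big(P+m\ln(m+1)+(m+1)\ln\ln(1/\varepsilon)\big)$$

iterations. Here $m$ is the rank of the Jacobian at the solution, and $P$ is determined by the initial Bregman distance to that multiplier and the initial error in objective units. Thus the cost of a nonzero singular value does not depend on its size. The Hessians of the Lagrangian at the solution stay uniformly positive definite along the dual iterates, and the final rate is quadratic. The method estimates neither the rank nor the singular values.

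We now survey the work on which the construction draws. Self-concordance is due to Nesterov and Nemirovskii [13, 14]; see [15] for saddle functions. Steps in a Hessian metric go back to Dikin [16], and Bregman multiplier methods are studied in [17]. Our correction term implements the extragradient idea of [18], and our error estimate is related to the large-step condition of [19]. Counting the scales at which a method can be slow is an idea from linear programming [20, 21], where the bounds involve a condition number of the constraint matrix.

For quadratic problems, the dual problem used below is Shor's relaxation [22]. Interior-point methods solve it in a number of iterations proportional to $\sqrt n\ln(1/\varepsilon)$ [13], and are asymptotically superlinear under strict feasibility and strict complementarity [23]. Our bound is doubly logarithmic in $1/\varepsilon$ and uniform over degenerate and nearly degenerate instances, although its initial term is of order $n$ times a logarithm. For general nonconvex problems our result is only local; see [24] for global bounds polynomial in $1/\varepsilon$.

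Section 2 states the problem and the assumptions, and Section 3 presents the algorithm. Global convergence is treated in Section 4. The iteration bound and the quadratic rate are proved in Section 5. Section 6 constructs stabilizing functions for three classes of problems.

## 2 Problem Setting and Preliminaries

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are of class $C^3$, and the feasible set is nonempty. For $u=(x,\lambda)$, set

$$L(u):=f(x)+\langle\lambda,h(x)\rangle,\quad g(u):=\frac{\partial L}{\partial x}(u),\quad H(u):=\frac{\partial^2L}{\partial x^2}(u),\quad \Phi(u):=(g(u),h(x)).$$

A point $\bar x$ is stationary if its multiplier set $\mathcal M(\bar x):=\{\lambda:\Phi(\bar x,\lambda)=0\}$ is nonempty. A multiplier $\bar\lambda$ satisfies the second-order sufficient condition (SOSC) if the quadratic form of $H(\bar x,\bar\lambda)$ is positive definite on $\ker h'(\bar x)$. It is critical if the restriction of this form to $\ker h'(\bar x)$ is singular.

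Writing $J:=h'(x)$ and omitting arguments, the sSQP direction solves

$$H\xi+J^{\mathrm T}\eta=-g,\qquad J\xi-\sigma\eta=-h. \tag{2}$$

In [10], $\sigma=\min\{\bar\sigma,\|\Phi(u)\|\}$. The following variants of [10, Examples 6.1 and 5.1] show that neither difficulty is removed by any choice of $\bar\sigma>0$.

**Example 2.1** (a) Let $f(x):=x^2/2$ and $h(x):=a(x-1)$ with $0<a\le\bar\sigma$, and let $u^0:=(0,0)$. For any stepsizes in $(0,1]$, the relations $g=0$ and $0\le x<1$ persist, and $\xi=a(1-x)/(a+1-x)\le a$. Hence every backtracking linesearch needs at least $1/(2a)$ iterations to halve the error.

(b) Let $f(x):=h(x):=x^2$, $0<x^0\le1/7$ and $0<1+\lambda^0\le x^0/2$. Put $t_k:=(1+\lambda^k)/x^k$ and $w_k:=\sigma_kt_k/x^k$. Unit steps give

$$x^{k+1}=\frac{x^k}{2+w_k},\qquad t_{k+1}=(1+w_k)t_k,\qquad 0<w_k\le x^kt_k\sqrt{4t_k^2+1}.$$

By induction, $t_k\le\frac12\exp(2\sqrt5\,x^0)<1$. Hence $\lambda^k$ tends to the critical multiplier $-1$, and $x^{k+1}/x^k\to1/2$.

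Let $F$ be a $C^3$ function on an open convex set, with positive definite Hessian, tending to $+\infty$ at every boundary point. At a point $z$, define the local norm $|s|:=\langle F''(z)s,s\rangle^{1/2}$, and let $|\cdot|_*$ be its dual. We call $F$ *$M$-self-concordant* if $|F'''(z)[s,s,s]|\le2M|s|^3$ for all $z$ and $s$. We use the following facts [14, Section 5.1], where $t:=M|s|$. If $t<1$, then $z+s$ lies in the domain, and

$$(1-t)^2F''(z)\preceq F''(z+s)\preceq(1-t)^{-2}F''(z). \tag{3}$$

Whenever $z+s$ lies in the domain,

$$F(z+s)\ge F(z)+\langle F'(z),s\rangle+\frac{|s|^2}{2(1+t)}. \tag{4}$$

For $M>0$, a damped Newton step reduces $F$ by at least $M^{-2}(\tau-\ln(1+\tau))$, where $\tau:=M|F'(z)|_*$.

**Assumption A** We are given $M\ge0$ and a $1$-self-concordant function $\psi$ on a nonempty open convex set $\Lambda\subset\mathbb R^l$, called the *stabilizer*. For every $\lambda\in\Lambda$, the function $L(\cdot,\lambda)$ is $M$-self-concordant on $\mathbb R^n$, and

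$$|\langle\eta,h''(x)[\xi,\xi]\rangle|\le\langle\psi''(\lambda)\eta,\eta\rangle^{1/2}\langle H(x,\lambda)\xi,\xi\rangle\quad\forall\,x,\xi\in\mathbb R^n,\ \eta\in\mathbb R^l. \tag{5}$$

This assumption involves only second and third derivatives. In particular, it places no condition on $h'$.

Put $G(\lambda):=\psi''(\lambda)$. At $u\in\mathbb R^n\times\Lambda$, the symbol $|\cdot|$ denotes the norm induced by $H(u)$ on $\mathbb R^n$ and by $G(\lambda)$ on $\mathbb R^l$. A vector with iteration index $k$ is measured at $u^k$. The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is the closed Euclidean ball. Define

$$d(\lambda):=\inf_xL(x,\lambda),\qquad d^*:=\sup_{\lambda\in\Lambda}d(\lambda),\qquad \Delta(u):=d^*-d(\lambda)+|g(u)|_*^2,$$

$$D(\tilde\lambda,\lambda):=\psi(\tilde\lambda)-\psi(\lambda)-\langle\psi'(\lambda),\tilde\lambda-\lambda\rangle .$$

Feasibility implies $d^*<+\infty$. Our error measure is $\Delta$. When $\Lambda$ contains a multiplier, it also controls the squared distance to the primal solution (Lemma 5.1). With norms taken at $u$, inequality (4) yields

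$$L(u)\le d(\lambda)+|g(u)|_*^2\quad\text{if }M|g(u)|_*\le1/4, \tag{6}$$

$$|\tilde\lambda-\lambda|\le2D(\tilde\lambda,\lambda)+1. \tag{7}$$

For (6), consider the cases $t\ge1$ and $t<1$ in (4) separately.

The algorithm has one parameter $\theta\in(0,\bar\theta]$. Here $\bar\theta$ is an absolute constant, taken small enough for finitely many inequalities below. The letter $C$ denotes absolute constants, and $C_\theta$ denotes constants depending only on $\theta$. Neither depends on the problem or its dimensions. If $M=0$, we read $M^{-2}$ as $+\infty$.

## 3 Stabilized SQP Algorithm with a Self-Concordant Stabilizer

Given $\sigma>0$ and a correction $v\in\mathbb R^l$, we replace (2) by

$$H\xi+J^{\mathrm T}\eta=-g,\qquad J\xi-\sigma G\eta=-h+\sigma v. \tag{8}$$

This is the optimality system of the strictly convex quadratic program

$$\begin{array}{ll}\text{minimize}_{(\xi,\eta)}&\langle f'(x),\xi\rangle+\frac12|\xi|^2+\frac\sigma2|\lambda+\eta|^2\\ \text{subject to}&h+J\xi-\sigma(G\eta+v)=0.\end{array}$$

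In particular, (8) has a unique solution. To choose $\sigma$, we use the residual

$$\varrho_u(\sigma):=|g|_*^2+\min_\zeta\Big\{|\zeta|^2+\frac1\sigma|h+J\zeta|_*^2\Big\}=|g|_*^2+\langle(JH^{-1}J^{\mathrm T}+\sigma G)^{-1}h,h\rangle. \tag{9}$$

This function of $\sigma$ is continuous and nonincreasing, and tends to $|g|_*^2$ at infinity. It is positive if $\Phi(u)\ne0$.

**Lemma 3.1** *Let Assumption A hold, and let $(\xi,\eta)$ solve (8) at $u\in\mathbb R^n\times\Lambda$. Put $S:=|\xi|^2+\sigma|\eta|^2$, $t:=|\eta|+M|\xi|$ and $u^+:=u+(\xi,\eta)$.*

*Then the following assertions are valid:*

*(a) $S\le6(\varrho_u(\sigma)+\sigma|v|_*^2)$ and $\varrho_u(\sigma)\le|g|_*^2+2S+2\sigma|v|_*^2$.*

*(b) If $t\le1/4$, then $\lambda^+\in\Lambda$, and passing from $u$ to $u^+$ changes the quadratic forms of $H$ and $G$ by a factor of at most $(1-t)^{-3}$. Moreover,*

$$|g(u^+)|_*\le Ct|\xi|,\qquad|h(x^+)-h-J\xi|_*\le C|\xi|^2,\qquad|\psi'(\lambda^+)-\psi'(\lambda)-G\eta|_*\le C|\eta|^2.$$

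*Proof* Let $\zeta$ attain the minimum in (9). Multiply the equations in (8) by $\xi-\zeta$ and $-\eta$, respectively, and add them. This gives

$$|\xi-\zeta|^2+\sigma|\eta|^2=-\langle g+H\zeta,\xi-\zeta\rangle+\langle h+J\zeta-\sigma v,\eta\rangle.$$

By the Cauchy–Schwarz inequality, the left-hand side is at most $2(\varrho_u(\sigma)+\sigma|v|_*^2)$. Since $|\zeta|^2\le\varrho_u(\sigma)$ and $(1+\sqrt2)^2<6$, the first estimate in (a) follows. For the second, take $\zeta=\xi$ in (9).

The comparison of quadratic forms in (b) follows from (3) and (5). By (8),

$$g(u^+)=\int_0^1\Big(H(x+\tau\xi,\lambda)-H(u)+\sum_{j=1}^l\eta_jh_j''(x+\tau\xi)\Big)\xi\,d\tau.$$

By (3) and (5), the matrix under the integral lies between $-CtH(u)$ and $CtH(u)$. This proves the first estimate. The other two follow from Taylor's formula, using (5) and (3) for $h$, and (3) for $\psi'$. □

Define $b_0:=1$ and $b_{i+1}:=\theta^{1/4}b_i^{3/2}$. Then

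$$b_i=\theta^{((3/2)^i-1)/2}\le\theta^{i/4},\qquad\sum_{i\ge0}\sqrt{b_i}\le2. \tag{10}$$

We write $g^k$, $\varrho_k$ and $\Delta_k$ for the corresponding objects at $u^k$.

**Algorithm 3.1** Choose $\theta\in(0,\bar\theta]$ and $u^0\in\mathbb R^n\times\Lambda$ with $M|g^0|_*<\theta$. Set $v^0:=0$ and $k:=0$.

1. If $\Phi(u^k)=0$, stop. Otherwise, let $\hat\sigma_k$ be the smallest positive solution of
$$\varrho_k(\sigma)=\theta^2\min\{\sigma,M^{-2}\}. \tag{11}$$
2. If $k\ge1$, $M^2\nu\le1$ and $\hat\sigma_k\le b_{i+1}^2\nu$, increase $i$ by 1. Otherwise, set $\nu:=\hat\sigma_k$ and $i:=0$. In either case, set $\sigma_k:=\sqrt{\nu\hat\sigma_k}$.
3. Compute $(\xi^k,\eta^k)$ from (8) with $(u,\sigma,v)=(u^k,\sigma_k,v^k)$. Set $u^{k+1}:=u^k+(\xi^k,\eta^k)$.
4. Compute
$$\tilde v^{k+1}:=\psi'(\lambda^{k+1})-\psi'(\lambda^k)-G(\lambda^k)\eta^k-\frac{h(x^{k+1})-h(x^k)-h'(x^k)\xi^k}{\sigma_k}.$$
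If $|\tilde v^{k+1}|_*\le(k+1)^{-2}$, set $v^{k+1}:=0$; otherwise, set $v^{k+1}:=\tilde v^{k+1}$. Increase $k$ by 1 and go to step 1.

The condition on $g^0$ is void if $M=0$. If $M>0$ and $d(\lambda^0)$ is finite, damped Newton steps for $L(\cdot,\lambda^0)$ enforce it from any point $x$. At most $C_\theta M^2(L(x,\lambda^0)-d(\lambda^0))$ such steps are needed.

After simultaneous diagonalization of $JH^{-1}J^{\mathrm T}$ and $G$, equation (11) is an explicit monotone scalar equation. As in trust-region methods, we regard its solution as part of one iteration.

A *cycle* starts at an iteration with $i=0$ and contains all subsequent iterations before the next such one. Its *level* is $\nu$, and $i$ is the *position* of an iteration in it. A cycle is *completed* if another one follows it. A cycle with $M^2\nu>1$ has length one. For a cycle of level $\nu$ and its iteration $k$ at position $i$, put

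$$T:=\theta^2\min\{\nu,M^{-2}\},\qquad\delta_k:=\sqrt{Tb_i/\nu}\le\theta\sqrt{b_i}.$$

**Lemma 3.2** *Under Assumption A, Algorithm 3.1 is well defined, and each iteration satisfies*

$$\sigma_k\le b_i\nu,\qquad|\xi^k|^2+\sigma_k|\eta^k|^2\le12\sigma_k\delta_k^2,\qquad|\eta^k|+M|\xi^k|\le7\theta\sqrt{b_i}, \tag{12}$$

$$|g^{k+1}|_*^2\le C\theta^2b_i\sigma_k\delta_k^2,\qquad|\tilde v^{k+1}|_*\le C\delta_k^2, \tag{13}$$

$$|h(x^{k+1})|_*\le C\sigma_k(|\eta^k|+|v^k|_*+\delta_k^2)\le C\sigma_k\delta_k. \tag{14}$$

*There is an absolute constant $C_0\ge1$ such that the level $\nu'$ following a completed cycle of length $\ell$ satisfies*

$$\nu'\le C_0\nu,\qquad\text{and}\qquad\nu'\le\exp(-\ell-1)\,\nu\ \text{ if }\ell\ge2. \tag{15}$$

*Proof* We show by induction that $\lambda^k\in\Lambda$, $M|g^k|_*<\theta$ and, if iteration $k$ is performed, $|v^k|_*\le\delta_k$. These properties hold for $k=0$. The second one makes (11) solvable.

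Step 2 gives $\sigma_k\le b_i\nu$. If $i=0$, then $\varrho_k(\sigma_k)=T=\sigma_k\delta_k^2$. If $i\ge1$, then $\hat\sigma_k=\sigma_k^2/\nu\le b_i\sigma_k$, and so

$$\varrho_k(\sigma_k)\le\varrho_k(\hat\sigma_k)\le\theta^2b_i\sigma_k=\sigma_k\delta_k^2.$$

Lemma 3.1(a) and the inequality $M^2T\le\theta^2$ now yield (12). Lemma 3.1(b) and (8) yield $\lambda^{k+1}\in\Lambda$, (13) and (14). In particular, $M|g^{k+1}|_*\le C\theta^2<\theta$.

Suppose that the algorithm does not stop at $u^{k+1}$. Take $\zeta=0$ in (9). For a large absolute $C_0$ and small $\bar\theta$,

$$\varrho_{k+1}(C_0\sigma_k)\le C(\theta^2+1/C_0)\sigma_k\delta_k^2\le\sigma_k\delta_k^2\le\theta^2\min\{\sigma_k,M^{-2}\}.$$

Thus $\hat\sigma_{k+1}\le C_0\sigma_k\le C_0b_i\nu$. Together with (10), this proves (15).

If the cycle continues, then $\delta_{k+1}=\theta^{9/8}b_i^{3/4}$. Otherwise, (15) gives $\delta_{k+1}\ge\delta_k/\sqrt{C_0}$. In both cases (13) implies $|v^{k+1}|_*\le\delta_{k+1}$ for small $\bar\theta$. □

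## 4 Global Convergence Properties

In this section, Lagrange multipliers need not exist. We first show that the dual function increases up to summable errors.

**Lemma 4.1** *Let Assumption A hold. Then for $k\ge1$,*

$$\Delta_k+\frac1{40}\sum T\le3\Delta_0, \tag{16}$$

*where the sum is over the cycles containing iterations $0,\dots,k-1$. If the run is infinite, then $\{d(\lambda^k)\}$ converges.*

*Proof* Omitting the index $k$, we have $L(u^+)=L(x+\xi,\lambda)+\langle\eta,h(x^+)\rangle$. By (4), (8), (12) and Lemma 3.1,

$$\begin{aligned}L(u^+)-L(u)&\ge\tfrac14|\xi|^2-|g|_*|\xi|+\sigma|\eta|^2-\sigma|v|_*|\eta|-C\theta|\xi|^2\\&\ge\tfrac1{10}S-2|g|_*^2-\tfrac12\sigma|v|_*^2\\&\ge\tfrac1{20}\varrho_u(\sigma)-3(|g|_*^2+\sigma|v|_*^2).\end{aligned} \tag{17}$$

At the first iteration of a cycle, $\varrho_k(\sigma_k)=T$. By (13) and the inequality $\sigma_{k+1}\le C_0\nu$, an iteration $k$ at position $i$ generates errors

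$$|g^{k+1}|_*^2+\sigma_{k+1}|v^{k+1}|_*^2\le C\theta^2Tb_i.$$

The second term is omitted if the algorithm stops at $u^{k+1}$. These errors sum to at most $C\theta^2T$ over the cycle. Summing (17) and using (6), we obtain

$$d(\lambda^k)-|g^k|_*^2\ge d(\lambda^0)-3|g^0|_*^2+\Big(\frac1{20}-C\theta^2\Big)\sum T.$$

This proves (16). It follows that the errors in (17) are summable over the whole run. Since $\{L(u^k)\}$ is bounded above by (6), it converges. By (6) again, so does $\{d(\lambda^k)\}$. □

Two consequences of (16) will be used repeatedly:

$$\#\{\text{cycles with }M^2\nu>1\}\le120\theta^{-2}M^2\Delta_0,\qquad\nu\le120\theta^{-2}\Delta_0\ \text{ if }M^2\nu\le1. \tag{18}$$

Fix $\tilde\lambda\in\Lambda$, and set

$$P:=2+D(\tilde\lambda,\lambda^0)+M^2\Delta_0,\qquad\tilde\Delta_k:=d(\tilde\lambda)-d(\lambda^k)+|g^k|_*^2.$$

**Lemma 4.2** *Let Assumption A hold, and let $d(\lambda^j)\le d(\tilde\lambda)$ for $j=1,\dots,k$. Suppose that iterations $0,\dots,k-1$ belong to $K$ cycles, of which $N$ are completed cycles of length one.*

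*Then*

$$|\tilde\lambda-\lambda^k|+\sum_{j<k}\Big(|\eta^j|^2+\frac{\tilde\Delta_{j+1}}{\sigma_j}\Big)\le C(P+\theta^4K), \tag{19}$$

$$N\le C_\theta P+C\theta K. \tag{20}$$

*Proof* Define $E(\lambda,v):=1+D(\tilde\lambda,\lambda)+\langle v,\tilde\lambda-\lambda\rangle$. By (7),

$$E(\lambda,v)\ge\tfrac12+\tfrac14|\tilde\lambda-\lambda|\quad\text{if }|v|_*\le1/4. \tag{21}$$

The definition of the correction and (8) give the exact identity

$$\psi'(\lambda^{j+1})-\tilde v^{j+1}=\psi'(\lambda^j)-v^j+h(x^{j+1})/\sigma_j.$$

Consequently,

$$E(\lambda^{j+1},\tilde v^{j+1})-E(\lambda^j,v^j)=-D(\lambda^{j+1},\lambda^j)-\langle v^j,\eta^j\rangle+\frac{L(u^{j+1})-L(x^{j+1},\tilde\lambda)}{\sigma_j}.$$

By (4) and (6), the right-hand side is at most $r_j-a_j$, where

$$a_j:=\tfrac18|\eta^j|^2+\tilde\Delta_{j+1}/\sigma_j\ge0,\qquad r_j:=2|v^j|_*^2+2|g^{j+1}|_*^2/\sigma_j.$$

By (10) and (13), $\sum_{j<k}r_j\le C\theta^4K$. By (21), discarding the correction on step 4 multiplies $E$ by at most $1+4(j+1)^{-2}$. Hence $z_j:=E(\lambda^j,v^j)+\sum_{s<j}a_s$ satisfies

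$$z_{j+1}\le(1+4(j+1)^{-2})(z_j+r_j).$$

The product of these factors is finite, and $z_0\le P$. In view of (21), this proves (19).

Now let iteration $j$ form a completed cycle with $M^2\nu\le1$. The next test on step 2 fails, so $\hat\sigma_{j+1}>\theta^{1/2}\nu$. Use (9) with $\zeta=0$, together with (13), (14) and $|v^j|_*\le C\theta^2$. This gives

$$\theta^{5/2}\nu<\varrho_{j+1}(\theta^{1/2}\nu)\le C\theta^4\nu+C\theta^{-1/2}\nu(|\eta^j|^2+\theta^4).$$

Thus $|\eta^j|^2\ge\theta^3/C$. By (19), there are at most $C\theta^{-3}P+C\theta K$ such cycles. The remaining cycles of length one are counted by (18). □

**Theorem 4.1** *Let Assumption A hold, and let $\{u^k\}$ be generated by Algorithm 3.1.*

*Then for every $\tilde\lambda\in\Lambda$ and every $k\ge1$ such that $d(\lambda^j)\le d(\tilde\lambda)$ for $j=1,\dots,k$,*

$$\tilde\Delta_k\le\Delta_0\exp(C_\theta P-k/4). \tag{22}$$

*If the run is infinite, then $d(\lambda^k)\to d^*$.*

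*Proof* If all the cycles in question have $M^2\nu>1$, then $k\le C_\theta P$ by (18), and (22) follows from (16).

Otherwise, start from the first cycle with $M^2\nu\le1$; all earlier cycles have length one. Applying (18), (15) and (12), we get

$$\sigma_{k-1}\le120\theta^{-2}\Delta_0\,C_0^N\exp(-(k-N-1)).$$

By (20) and $K\le k$, the right-hand side is at most $\Delta_0\exp(C_\theta P-k/2)$ for small $\bar\theta$. By (19), $\tilde\Delta_k\le C(P+k)\sigma_{k-1}$. This proves (22).

If $d^*$ is attained, take a maximizer as $\tilde\lambda$ to obtain the last assertion. If it is not attained, (22) excludes the possibility that $\sup_kd(\lambda^k)<d^*$. Then a subsequence of $\{d(\lambda^k)\}$ tends to $d^*$, and Lemma 4.1 completes the proof. □

## 5 Convergence Rate Analysis

Throughout this section, Assumption A holds, and $\bar x$ is a stationary point with a multiplier $\bar\lambda\in\Lambda$. Then $\bar x$ is the unique solution of (1), and

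$$d^*=d(\bar\lambda)=f(\bar x)=L(\bar x,\lambda)\quad\forall\,\lambda.$$

We take $\tilde\lambda:=\bar\lambda$. Thus $\tilde\Delta_k=\Delta_k$, and Lemma 4.2 applies for every $k$.

Put $\bar J:=h'(\bar x)$ and $m:=\operatorname{rank}\bar J$. Let $s_1(u)\ge\dots\ge s_m(u)>0$ be the nonzero singular values of $G(\lambda)^{-1/2}\bar JH(u)^{-1/2}$.

### 5.1 Why a Cycle Ends

The usual error bound involves $1/s_m$. We replace it with an estimate that uses an arbitrary gap between singular values.

**Lemma 5.1** *Let $u\in\mathbb R^n\times\Lambda$ satisfy $M^2\Delta(u)\le1/400$, and put $e:=x-\bar x$.*

*Then, with all norms taken at $u$,*

$$|e|^2\le7\Delta(u),\qquad\varrho_u(\sigma)\le|g|_*^2+|e|^2+C|e|^4/\sigma\quad\forall\,\sigma>0. \tag{23}$$

*If $0\le\alpha<\beta$ and no $s_j(u)$ lies in $(\alpha,\beta)$, then*

$$|e|\le C\Big(|g|_*+\alpha|\lambda-\bar\lambda|+\frac{|h|_*+|e|^2}\beta\Big). \tag{24}$$

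*Proof* By (4),

$$d^*-d(\lambda)\ge L(\bar x,\lambda)-L(x,\lambda)\ge\frac{|e|^2}{2(1+M|e|)}-|g|_*|e|.$$

We have $M|g|_*\le1/20$. If $M|e|\ge1/4$, the right-hand side is therefore at least $1/(80M^2)$, contradicting the assumption. Hence $M|e|<1/4$, and the right-hand side is at least $\frac3{20}|e|^2-|g|_*^2$. This gives the first estimate in (23).

Taylor's formula, (3) and (5) now give

$$|h-Je|_*+|h-\bar Je|_*\le C|e|^2,\qquad g=\bar J^{\mathrm T}(\lambda-\bar\lambda)+\hat He,$$

where $\hat H:=\int_0^1H(\bar x+\tau e,\lambda)\,d\tau$ lies between $H/2$ and $2H$. Taking $\zeta=-e$ in (9) proves the second estimate in (23).

Choose coordinates in which $H$ and $G$ are identity matrices. Write $e=e_1+e_2$, where $e_1$ is the orthogonal projection of $e$ onto the right singular vectors of $\bar J$ with singular values at least $\beta$. Then

$$|e_1|\le(|h|_*+C|e|^2)/\beta,\qquad|\bar Je_2|_*\le\alpha|e_2|.$$

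Multiplying the expression for $g$ by $e_2$ yields

$$\tfrac12|e_2|^2\le\big(|g|_*+\alpha|\lambda-\bar\lambda|+2|e_1|\big)|e_2|.$$

Estimate (24) follows. □

**Lemma 5.2** *Let a completed cycle have level $\nu$, length $\ell\ge2$ and last iteration $k$. Let $\nu'$ be the next level, and let $Q\ge1$ bound both $|\bar\lambda-\lambda^{k+1}|$ and $\Delta_{k+1}/\sigma_k$.*

*Then either $\Delta_{k+1}/\sigma_k\ge\ell$, or there is $j\in\{1,\dots,m\}$ such that*

$$\theta^4Q^{-2}\nu'\le s_j(u^{k+1})^2\le\theta^{-4}Q^2\nu. \tag{25}$$

*Proof* Suppose that both alternatives fail, and put $i:=\ell-1$. Since $M^2\nu\le1$, we have $M^2\Delta_{k+1}\le\ell b_{\ell-1}\le1/400$. Thus Lemma 5.1 applies at $u^{k+1}$, with

$$\alpha:=\theta^2\sqrt{\nu'}/Q,\qquad\beta:=Q\sqrt\nu/\theta^2.$$

By (23), $|e|^2\le7Q\nu$, so $|e|/\beta\le3\theta^2$. Hence the term $|e|^2/\beta$ in (24) can be absorbed into the left-hand side. Using (12)–(14), we obtain

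$$|g^{k+1}|_*^2+|e|^2\le C\theta^4(b_i^3\nu+\nu').$$

Because the cycle ends, $\nu'>b_{i+1}^2\nu=\theta^{1/2}b_i^3\nu$. The right-hand side above is therefore at most $C\theta^{7/2}\nu'$. Since $\nu'\le\nu\le M^{-2}$, relations (11) and (23) give

$$\theta^2\nu'=\varrho_{k+1}(\nu')\le C\theta^{7/2}\nu'.$$

This is impossible for small $\bar\theta$. □

### 5.2 The Iteration Bound

By Lemma 5.2, a completed cycle of length at least two either makes a large contribution to (19), or passes near a singular value. It remains to count these passages. The singular values move with the metric, and the levels are not monotone, so we use a potential function.

**Theorem 5.1** *Let Assumption A hold, and let $\bar x$ be a stationary point of (1) with a multiplier $\bar\lambda\in\Lambda$. Let $\{u^k\}$ be generated by Algorithm 3.1. Put $m:=\operatorname{rank}h'(\bar x)$ and*

$$\bar K:=2+D(\bar\lambda,\lambda^0)+M^2\Delta_0+m\ln(m+1).$$

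*Then the following assertions are valid:*

*(a) The run has at most $C_\theta\bar K$ cycles.*

*(b) $H(x,\lambda^k)\succeq H(x,\bar\lambda)/(C_\theta\bar K)$ for all $x\in\mathbb R^n$ and all $k$.*

*(c) For every $\varepsilon\in(0,1/16]$,*

$$\#\{k:\Delta_k>\varepsilon\Delta_0\}\le C_\theta\Big(\bar K+(m+1)\ln\ln\frac1\varepsilon\Big). \tag{26}$$

*Proof* Consider the first $K$ cycles, assuming that they are completed. By (19), the number $Q:=C(P+K)$ is admissible in Lemma 5.2 for all of them. Put $W:=1+\ln(Q^2/\theta^4)$, and fix $Y\ge1$.

Divide these cycles into three groups. The first consists of the $N$ cycles of length one. The second consists of the longer cycles satisfying the first alternative of Lemma 5.2. By (19), their total length is at most $C(P+\theta^4K)$. The remaining cycles form the third group, and satisfy (25).

At the first iterate $u$ of a cycle of level $\nu$, define $p_j:=\ln(s_j(u)^2/\nu)$ for $j=1,\dots,m$, and $p_0:=+\infty$. Set

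$$V:=\max_{0\le j\le m}\big\{2(W+Y)j+\min\{p_j,W+Y\}\big\}.$$

Then $W+Y\le V\le(2m+1)(W+Y)$. Primes will refer to the next cycle.

By Lemma 3.1(b), (10), (12) and the min-max characterization of singular values, each $\ln s_j^2$ changes by at most $C\theta\le1$ over a cycle. Hence (15) gives, for all $j$,

$$p_j'\ge p_j-1-\ln C_0\ \text{ if }\ell=1,\qquad p_j'\ge p_j+\ell\ \text{ if }\ell\ge2.$$

Thus $V$ decreases by at most $C$ over a cycle of the first group. It does not decrease over the other cycles.

We claim that $V'\ge V+\min\{\ell,Y\}$ for a cycle of the third group. By (25), there is $j\ge1$ with $p_j\le W$ and $p_j'\ge-W$. Let $j_*$ attain the maximum defining $V$. If $j_*\ge j$, then $p_{j_*}\le W$, and the term with index $j_*$ increases by at least $\min\{\ell,Y\}$. If $j_*<j$, then

$$V\le(2j-1)(W+Y),\qquad V'\ge2j(W+Y)-W\ge V+Y.$$

This proves the claim.

Summing over the three groups and using (20), we obtain

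$$\sum_{\text{first }K\text{ cycles}}\min\{\ell,Y\}\le C_\theta P+C\theta K+2m(W+Y). \tag{27}$$

For $Y=1$, the left-hand side equals $K$. For small $\bar\theta$, it follows that

$$K\le C_\theta\big(P+m\ln(P+K)\big).$$

If $m\ge1$, apply the inequality $\ln z\le z/a+\ln a$ with $z=P+K$ and $a=2C_\theta m$. We get $K\le C_\theta\bar K$, which is immediate if $m=0$. This proves (a).

Now (19) gives, for all relevant $k$,

$$|\bar\lambda-\lambda^k|\le C_\theta\bar K,\qquad\Delta_{k+1}\le C_\theta\bar K\sigma_k. \tag{28}$$

By (5), $H(x,\bar\lambda)\preceq(1+|\bar\lambda-\lambda^k|)H(x,\lambda^k)$. This proves (b).

If iteration $k$ has position $i\ge1$, then (12), (18) and (28) imply

$$\Delta_{k+1}\le C_\theta\bar Kb_i\Delta_0. \tag{29}$$

By (10), the right-hand side is at most $\varepsilon\Delta_0$ whenever

$$i\ge Y:=\lceil C_\theta(\ln\bar K+\ln\ln(1/\varepsilon))\rceil.$$

Each cycle therefore produces at most $\min\{\ell,Y\}$ of the iterates counted in (26). Apply (27) to all the completed cycles, and add $Y+1$ for the last cycle and for $u^0$. Since $W\le C_\theta\ln\bar K$ and $m\ln\bar K\le\bar K+m\ln(m+1)\le2\bar K$, we obtain (26). □

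### 5.3 Quadratic Convergence

The last cycle is an sSQP process with a convergent metric and no correction term. Its analysis is of the usual kind (cf. [2, 4]). The $O(\cdot)$ constants in this subsection may depend on the problem and on the run.

**Theorem 5.2** *Let the assumptions of Theorem 5.1 hold.*

*Then there is $\lambda^*\in\mathcal M(\bar x)\cap\Lambda$ such that Algorithm 3.1 either stops at $u^*:=(\bar x,\lambda^*)$, or converges to $u^*$ Q-quadratically. In particular, $\lambda^*$ satisfies SOSC and is noncritical.*

*Proof* If the algorithm stops at $u^k$, then $d(\lambda^k)=f(x^k)\ge d^*$. Hence $\Delta_k=0$, and $x^k=\bar x$ by (23).

Otherwise, the last cycle is infinite. By (10), (12) and Lemma 3.1(b), the local norms change by a factor of at most 2 during this cycle, and the steps are summable. The total dual displacement, measured at the start of the cycle, is at most $28\theta<1$. Thus $\lambda^k\to\lambda^*\in\Lambda$. By (29) and (23), $x^k\to\bar x$ and $g^k\to0$, so $\lambda^*\in\mathcal M(\bar x)$. By (10), (13) and step 4, $v^k=0$ for all large $k$.

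Put $t_k:=\|\Phi(u^k)\|$. Applying (24) with $\alpha=0$ and a small fixed $\beta$ gives $x^k-\bar x=O(t_k)$. In the last cycle, $\varrho_k(\hat\sigma_k)=\theta^2\hat\sigma_k$ and $\hat\sigma_k\le\nu$. Hence (23) gives $\hat\sigma_k=O(t_k^2)$, while (9) gives $t_k^2=O(\hat\sigma_k)$. It follows that $\sigma_k/t_k$ is bounded above and away from zero. Lemma 3.1(a) also yields $\xi^k=O(t_k)$.

Write $\eta^k=\eta_1^k+\eta_2^k$, with $\eta_1^k\in\operatorname{im}\bar J$ and $\eta_2^k\in\ker\bar J^{\mathrm T}$. Since $\{\eta^k\}$ is bounded, the first equation in (8) gives $\bar J^{\mathrm T}\eta^k=O(t_k)$. Thus $\eta_1^k=O(t_k)$. The second equation gives

$$\sigma_k\langle G(\lambda^k)\eta^k,\eta_2^k\rangle=\langle h(x^k)+h'(x^k)\xi^k,\eta_2^k\rangle=O(t_k^2\|\eta_2^k\|),$$

so $\eta_2^k=O(t_k)$ as well.

Taylor's formula and (8) now imply $t_{k+1}=O(t_k^2)$. Summing the remaining steps gives $u^k-u^*=O(t_k)$. Since also $t_k=O(\|u^k-u^*\|)$, the rate is Q-quadratic. □

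## 6 Stabilizers for Specific Problem Classes

### 6.1 Nonconvex Quadratic Problems

Let $f$ and all $h_j$ be polynomials of degree at most two. Then $H=H(\lambda)$ is affine in $\lambda$. For $R>0$, put

$$\psi(\lambda):=-\ln\det H(\lambda)-\ln(R^2-\|\lambda\|^2),\qquad\Lambda:=\{\lambda:H(\lambda)\succ0,\ \|\lambda\|<R\}. \tag{30}$$

This function is $1$-self-concordant [13, 14], and

$$|\eta|^2\ge\Big\|H^{-1/2}\Big(\sum_j\eta_jh_j''\Big)H^{-1/2}\Big\|_F^2+\frac{2\|\eta\|^2}{R^2}, \tag{31}$$

where $\|\cdot\|_F$ is the Frobenius norm. Hence Assumption A holds with $M=0$ whenever $\Lambda\ne\emptyset$. The first term in (31) measures the relative change that a dual step causes in the Hessian of the Lagrangian.

**Corollary 6.1** *Let (1) be quadratic, let $\bar\lambda\in\mathcal M(\bar x)$, and let $\hat\lambda\in\mathbb R^l$ be given. Assume that $H(\bar\lambda)\succeq\gamma I$ and $H(\hat\lambda)\succeq\gamma I$ for some $\gamma>0$, and that $\|\bar\lambda\|,\|\hat\lambda\|\le R/2$. Put*

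$$\kappa:=\gamma^{-1}\max_{\|\lambda\|\le R}\|H(\lambda)\|.$$

*Then at most $C(1+n\ln\kappa)$ damped Newton steps for (30), started at $\hat\lambda$, produce $\lambda^0$ with $|\psi'(\lambda^0)|_*\le1/4$. For this $\lambda^0$ and every $x^0\in\mathbb R^n$, the conclusion of Theorem 5.2 holds, and for $\varepsilon\in(0,1/16]$,*

$$\#\{k:\Delta_k>\varepsilon\Delta_0\}\le C_\theta\Big(n\ln(2n\kappa)+(m+1)\ln\ln\frac1\varepsilon\Big).$$

*Proof* Both $\psi(\hat\lambda)$ and $\psi(\bar\lambda)$ exceed $\min\psi$ by at most $1+n\ln\kappa$. This bounds the number of damped Newton steps. By (7),

$$D(\bar\lambda,\lambda^0)\le1+n\ln\kappa+\tfrac14\big(2D(\bar\lambda,\lambda^0)+1\big).$$

Thus $D(\bar\lambda,\lambda^0)\le3+2n\ln\kappa$. Since $m\le n$, Theorems 5.1 and 5.2 give the result. □

The method does not use $\gamma$, and overestimating $R$ costs only a logarithm. If $f$ is strongly convex, one can take $\hat\lambda=0$. In general, finding $\hat\lambda$ means solving a strict linear matrix inequality.

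In Example 2.1(a), $\kappa=1$ for every $R\ge2/a$. In Example 2.1(b), take $\psi(\lambda):=-\ln(1+\lambda)$ and $\bar\lambda:=\lambda^0>-1$, so that $\bar K=2$. In both cases the bound is $C_\theta\ln\ln(1/\varepsilon)$, uniformly in the parameters of the example.

### 6.2 Convex Constraint Functions

Let $f''(x)\succeq\gamma I$ for all $x$, with $\gamma>0$, and let all $h_j$ be convex. Suppose that each $\varphi\in\{f,h_1,\dots,h_l\}$ satisfies

$$|\varphi'''(x)[\xi,\xi,\xi]|\le\omega\|\xi\|\,\varphi''(x)[\xi,\xi]\quad\forall\,x,\xi.$$

This holds with a suitable $\omega$ for sums of convex quadratics and exponentials of affine functions, for instance.

Take $\psi(\lambda):=-\sum_j\ln\lambda_j$ on the positive orthant. Then

$$|\langle\eta,h''(x)[\xi,\xi]\rangle|\le\max_j|\eta_j/\lambda_j|\;\langle H(u)\xi,\xi\rangle,$$

and $L(\cdot,\lambda)$ is $M$-self-concordant with $M=\omega/(2\sqrt\gamma)$. Thus Assumption A holds, with a diagonal matrix $G$. Theorems 5.1 and 5.2 apply whenever a componentwise positive multiplier exists.

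### 6.3 General Smooth Problems

Let $\bar\lambda\in\mathcal M(\bar x)$ satisfy SOSC. Replacing $f$ by $f+\frac c2\|h\|^2$ preserves stationary points and multipliers. For large $c$, it makes $H(\bar x,\bar\lambda)$ positive definite [25, Lemma 1.25]. The next result refers to the problem after this replacement, and does not require Assumption A.

**Corollary 6.2** *There is an absolute constant $c_0>0$ with the following property. Let $\bar\lambda\in\mathcal M(\bar x)$, $H(\bar x,\bar\lambda)\succeq\gamma I$ with $\gamma>0$, and $R>\|\bar\lambda\|$. Let $r>0$ satisfy*

$$\sup_{B(\bar x,2r)}\|f'''\|+R\sup_{B(\bar x,2r)}\|h'''\|\le c_0\gamma/r.$$

*For $x^0\in B(\bar x,r)$, define $\psi$ and $\Lambda$ by (30), with $H(\lambda)$ replaced by $Z(\lambda):=H(x^0,\lambda)-\frac\gamma2I$. Put $M:=1/(r\sqrt\gamma)$. Let $\lambda^0\in\Lambda$ satisfy*

$$\|g(x^0,\lambda^0)\|+\|\bar J^{\mathrm T}(\lambda^0-\bar\lambda)\|\le c_0\theta\gamma r. \tag{32}$$

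*Then $\bar\lambda\in\Lambda$, Algorithm 3.1 is well defined, and the conclusion of Theorem 5.2 holds. Moreover, for $\varepsilon\in(0,1/16]$,*

$$\#\{k:\|x^k-\bar x\|>\varepsilon r\}\le C_\theta\Big(D(\bar\lambda,\lambda^0)+m\ln(m+1)+(m+1)\ln\ln\frac1\varepsilon\Big).$$

*Proof* Fix a smooth function $\chi$ on $\mathbb R$, equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. Write $f$ and $h$ as their second-order Taylor polynomials at $\bar x$ plus remainders. Multiply the remainders by $\chi(\|x-\bar x\|^2/r^2)$. The problem is unchanged on $B(\bar x,r)$, and we first analyse the modified problem.

For small $c_0$, the product rule gives, for all $x\in\mathbb R^n$,

$$\|f''(x)-f''(x^0)\|+R\|h''(x)-h''(x^0)\|\le\gamma/4,\qquad\|f'''(x)\|+R\|h'''(x)\|\le Cc_0\gamma/r.$$

Hence $\bar\lambda\in\Lambda$, and $H(x,\lambda)\succeq Z(\lambda)+\frac\gamma4I$ on $\mathbb R^n\times\Lambda$. It follows that $L(\cdot,\lambda)$ is $M$-self-concordant for small $c_0$. Applying (31) to $Z$, we also get

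$$|\langle\eta,h''(x)[\xi,\xi]\rangle|\le|\eta|\langle Z(\lambda)\xi,\xi\rangle+\frac{\gamma\|\eta\|}{4R}\|\xi\|^2\le|\eta||\xi|^2.$$

Thus the modified problem satisfies Assumption A.

Strong convexity gives $d^*-d(\lambda^0)\le2\|g(\bar x,\lambda^0)\|^2/\gamma$. Therefore (32) implies $\Delta_0\le4c_0^2\theta^2\gamma r^2$. For small $c_0$, we have $M|g^0|_*<\theta$ and, by (16), $M^2\Delta_k\le1/400$ for all $k$. Then (23) gives

$$\|x^k-\bar x\|^2\le28\Delta_k/\gamma\le84\Delta_0/\gamma<r^2.$$

The iterates thus remain where the two problems agree. The same estimate shows that $\Delta_k\le\varepsilon^2\Delta_0$ implies $\|x^k-\bar x\|\le\varepsilon r$. It remains to apply Theorems 5.1 and 5.2. □

Condition (32) does not require $\lambda^0$ to be close to the multiplier set. The dual error may be large in directions belonging to small singular values, which is the situation that produces the short steps of Example 2.1(a).

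## 7 Conclusions

Under Assumption A, and when the domain of the stabilizer contains a multiplier, the proposed method controls both difficulties reported in [10]. Its iteration bound is doubly logarithmic in the accuracy and independent of the nonzero singular values of the Jacobian. Its limiting multiplier is noncritical, and its final rate is quadratic.

These guarantees are global for the classes in Sections 6.1 and 6.2. For general nonconvex problems they are local, and the stabilizer requires estimates of the problem's constants. We have not optimized $\bar\theta$ or tested the method numerically, and forming the Hessian of (30) makes an iteration more expensive than a classical sSQP iteration. We do not know whether the factor $m+1$ in (26) is necessary.
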